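# A Short Proof of the Sequential-Merge Theorem for Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the Sequential-Merge Theorem of Dey and Richard, under weaker hypotheses. Let $g$ be a facet-defining function for the one-dimensional infinite group problem whose lifting-space representation is nondecreasing, and let $h$ be a continuous minimal function for the $m$-dimensional problem. We prove that their sequential merge $g\Diamond h$ is facet-defining for the $(m+1)$-dimensional problem. The proof uses a change of coordinates and the fact that a bounded additive function vanishes. It needs no piecewise linearity, no uniqueness assumption on the equalities of $g$ or $h$, and no monotonicity assumption on $h$. The function $h$ need not be facet-defining, which confirms a conjecture of Dey and Richard.

## 1 Introduction

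Group relaxations turn rows of a simplex tableau into cutting planes for general integer programs; see Gomory [1969], Gomory and Johnson [1972a,b, 2003] and Johnson [1974]. Their facets are much harder to construct for several rows than for one. Two-row families were found by Dey and Richard [2008], and a sufficient condition in terms of the number of slopes was proven in every dimension by Basu et al. [2013]. We refer to Basu et al. [2016] for a survey.

Dey and Richard [2007a,b, 2010] build facets one row at a time. Their *sequential-merge* operation combines a one-dimensional outer function $g$ with an $m$-dimensional inner function $h$. Their Sequential-Merge Theorem states that the result $g\Diamond h$ is facet-defining if each of $g$ and $h$ is continuous, piecewise linear, facet-defining, nondecreasing in the lifting-space, and determined up to scaling by the additivity equations it satisfies. Basu et al. [2018] use the operation to obtain facets with arbitrarily many slopes in every dimension. Our references to numbered statements of Dey and Richard, and our comparisons with their proof, are based on the preprint [2007a], where the result is Theorem 32.

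The only earlier proof that we know is the original one. It considers a function $\psi$ that satisfies all the equalities of $g\Diamond h$, and first proves that $\psi$ is continuous. The uniqueness assumption on $h$ then determines $\psi$, up to a constant, on a hypersurface called the support. The constant is computed from the linearity of $g\Diamond h$ on a box and from a directional slope of $h$. Finally, the uniqueness assumption on $g$ determines $\psi$ off the support.

In this paper, we replace the first three of these steps by one observation. The function $g\Diamond h$ is additive on a pair of support points whenever the corresponding subadditivity slack of $h$ is *small*; the slack does not have to be zero. These equalities and boundedness already determine $\psi$ on the support, for every continuous minimal $h$. From the theory of group problems, the proof uses only the classical facts about minimal functions recalled in Theorem 3.

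In Section 2 we fix the terminology. In Section 3 we describe the solutions at which a sequential-merge inequality is tight. In Section 4 we prove the theorem and give a facet whose inner function is not facet-defining. Section 5 contains concluding remarks.

## 2 Group Problems and Lifting Functions

In this section, we collect the standard notions that we need. Let $I^k=\mathbb{R}^k/\mathbb{Z}^k$, with zero element $o$. Functions on $I^k$ are also viewed as periodic functions on $\mathbb{R}^k$. A right-hand side $r\neq o$ is represented by a vector in $[0,1)^k$. A capital letter denotes the sum of the coordinates of the corresponding vector, so that $Y=\sum_i y_i$ and $R=\sum_i r_i>0$.

**Definition 1 (Gomory and Johnson, 1972a)** *A solution of $PI(r,k)$ is a finite unordered list $(u_1,\dots,u_n)$ of points of $I^k$, repetitions allowed, whose sum is $r$. A function $\phi:I^k\to\mathbb{R}_+$ is valid if $\phi(o)=0$, $\phi(r)=1$ and $\sum_i\phi(u_i)\ge 1$ for every solution. We write $P(\phi)$ for the set of solutions with $\sum_i\phi(u_i)=1$.* □

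**Definition 2** *A valid function $\phi$ is*

1. *minimal if no other valid function $\psi$ satisfies $\psi\le\phi$;*
2. *facet-defining if every valid $\psi$ with $P(\psi)\supseteq P(\phi)$ satisfies $P(\psi)=P(\phi)$;*
3. *strongly facet-defining if every valid $\psi$ with $P(\psi)\supseteq P(\phi)$ equals $\phi$.* □

The second notion is the one defined by Dey and Richard [2007a]. Basu et al. [2016] and Köppe and Zhou [2019] call the second and third notions *weak facet* and *facet*. We treat both.

A function $\phi$ is *subadditive* if $\phi(u)+\phi(v)\ge\phi(u+v)$ for all $u,v$, and *symmetric* if $\phi(u)+\phi(r-u)=1$ for all $u$. A symmetric valid function takes its values in $[0,1]$.

**Theorem 3 (Gomory and Johnson, 1972a, 2003)** *A valid function is minimal if and only if it is subadditive and symmetric. Every facet-defining function is minimal.* □

For modern accounts, see Basu et al. [2016, Theorem 2.6] and Köppe and Zhou [2019, Lemma 5.1]; the proof of the latter does not depend on the dimension.

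For any $\phi:I^k\to\mathbb{R}$, let $E(\phi)$ be the set of pairs $(u,v)$ with $\phi(u)+\phi(v)=\phi(u+v)$. The next lemma is the standard argument behind the Facet Theorem of Gomory and Johnson [2003].

**Lemma 4** *Let $\phi$ and $\psi$ be valid, with $\phi$ symmetric and $P(\psi)\supseteq P(\phi)$. Then $\psi$ is symmetric and $E(\psi)\supseteq E(\phi)$.*

**Proof:** Every list $(u,r-u)$ lies in $P(\phi)$, so $\psi$ is symmetric. If $(u,v)\in E(\phi)$, then $(u,v,r-u-v)\in P(\phi)$. Hence $\psi(u)+\psi(v)=1-\psi(r-u-v)=\psi(u+v)$. □

The *lifting-space representation* of a valid function $\phi$ is the function $[\phi]_r(x)=X-R\phi(x)$ on $\mathbb{R}^k$. Suppose that $g$ is minimal for $PI(r_1,1)$ and that $[g]_{r_1}$ is nondecreasing. Since $[g]_{r_1}$ vanishes at $0$ and at $r_1$, it vanishes between them. Therefore

$$g\le 1\qquad\text{and}\qquad r_1g(s)=s\quad\text{for } 0\le s\le r_1. \tag{1}$$

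Monotonicity will be used only through (1).

## 3 Tight Solutions of Sequential-Merge Inequalities

In this section, we write the sequential merge in coordinates that separate its two constituents, and we read off its tight solutions. From now on, $r=(r_1,r_2)$ with $r_1\in I^1$ and $r_2\in I^m$ both nonzero. Thus $R=r_1+R_2$.

**Definition 5 (Dey and Richard, 2007a)** *Let $g$ be valid for $PI(r_1,1)$ and $h$ be valid for $PI(r_2,m)$. Their sequential merge is the function on $I^{m+1}$ with lifting-space representation $[g]_{r_1}(x+[h]_{r_2}(y))$, that is,*

$$g\Diamond h(x,y)=\frac{r_1\,g\big(x+Y-R_2h(y)\big)+R_2\,h(y)}{R}.$$

□

For $s\in I^1$ and $y\in I^m$, put

$$\langle s,y\rangle=\big(s-Y+R_2h(y),\ y\big)\in I^{m+1}.$$

Every point of $I^{m+1}$ has exactly one such representation, and it does not depend on $g$. We have $\langle s,o\rangle=(s,o)$, $\langle s,r_2\rangle=(s,r_2)$ and

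$$g\Diamond h\langle s,y\rangle=\frac{r_1g(s)+R_2h(y)}{R}. \tag{2}$$

The points $\langle 0,y\rangle$ form the set that Dey and Richard call the support. They establish validity and symmetry of $g\Diamond h$ in their Propositions 22 and 23. Here both properties follow from the identity that describes $P(g\Diamond h)$.

**Proposition 6** *Let $g$ and $h$ be valid, and let $g$ satisfy (1). Then $g\Diamond h$ is valid, and it is symmetric if $g$ and $h$ are. A list $(\langle s_i,y_i\rangle)_{i=1}^n$ belongs to $P(g\Diamond h)$ if and only if*

$$\sum_i y_i=r_2,\qquad d\le r_1,\qquad (s_1,\dots,s_n,d)\in P(g),$$

*where $d=R_2\big(\sum_i h(y_i)-1\big)$.*

**Proof:** By (2), $g\Diamond h$ is nonnegative, vanishes at $o$ and equals $1$ at $r$. If $\sum_i y_i=r_2$, then $\sum_iY_i\equiv R_2 \pmod 1$, so the list sums to $(\sum_i s_i+d,\,r_2)$. Thus the list is a solution exactly when $(y_1,\dots,y_n)$ and $(s_1,\dots,s_n,d)$ are solutions of $PI(r_2,m)$ and $PI(r_1,1)$. In that case $d\ge0$ because $h$ is valid, and (2) gives

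$$R\Big(\sum_i g\Diamond h\langle s_i,y_i\rangle-1\Big)=r_1\Big(\sum_i g(s_i)+g(d)-1\Big)+\big(d-r_1g(d)\big).$$

The first term on the right is nonnegative, and it vanishes exactly when $(s_1,\dots,s_n,d)\in P(g)$. By (1), the second term is zero for $d\le r_1$ and positive for $d>r_1$. This proves validity and the description of $P(g\Diamond h)$.

If $g$ and $h$ are symmetric, a solution with $n=2$ has $d=0$ and $g(s_1)+g(s_2)=1$. Both terms then vanish, so $g\Diamond h$ is symmetric. □

## 4 Facet-defining Sequential Merges with a Continuous Minimal Inner Function

In this section, we prove the main theorem. We first show that a valid function that is tight wherever $g\Diamond h$ is tight must be a sequential merge with the same inner function.

**Proposition 7** *Let $g$ be minimal and satisfy (1), and let $h$ be continuous and minimal. If $\psi$ is valid for $PI(r,m+1)$ and $P(\psi)\supseteq P(g\Diamond h)$, then $\psi=g'\Diamond h$ for a valid function $g'$ that satisfies (1) and $P(g')\supseteq P(g)$.*

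**Proof:** Write $f=g\Diamond h$. Since $f\langle r_1,o\rangle>0$, we can choose $c\in\mathbb{R}$ such that $w=\psi-cf$ vanishes at $\langle r_1,o\rangle$. By Proposition 6 and Lemma 4, $w$ is bounded and $E(w)\supseteq E(f)$.

Put $\alpha(s)=w\langle s,o\rangle$ and $\beta(y)=w\langle 0,y\rangle$. We have $\langle s,o\rangle+\langle 0,y\rangle=\langle s,y\rangle$, and this pair lies in $E(f)$ by (2). Hence

$$w\langle s,y\rangle=\alpha(s)+\beta(y). \tag{3}$$

*Step 1: $\alpha=0$ on $[0,r_1]$.* By (1), $f\langle s,o\rangle=s/R$ on this interval. So $\alpha(s)+\alpha(t)=\alpha(s+t)$ whenever $s,t\ge0$ and $s+t\le r_1$. Let $M$ be the supremum of $|\alpha|$ on $[0,r_1]$. Since $\alpha(r_1)=0$, every $s\in[0,r_1/2]$ satisfies

$$|\alpha(r_1-s)|=|\alpha(s)|=\tfrac12|\alpha(2s)|\le \tfrac12 M.$$

Thus $M\le M/2$, and $M=0$.

*Step 2: $\beta=0$.* Call $z\in I^m$ *small* if $R_2\big(h(z)+h(-z)\big)\le r_1$. Let $z$ be small and let $y\in I^m$ be arbitrary. By the definition of the coordinates,

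$$\langle 0,y\rangle+\langle 0,z\rangle=\langle\delta,y+z\rangle,\qquad\text{where }\ \delta=R_2\big(h(y)+h(z)-h(y+z)\big). \tag{4}$$

Subadditivity gives $h(y+z)\le h(y)+h(z)$ and $h(y)\le h(y+z)+h(-z)$, so $0\le\delta\le r_1$. Hence $r_1g(\delta)=\delta$, and (2) shows that the pair in (4) lies in $E(f)$. By (3) and Step 1,

$$\beta(y)+\beta(z)=\alpha(\delta)+\beta(y+z)=\beta(y+z).$$

It follows that $\beta(nz)=n\beta(z)$ for all integers $n\ge1$. As $\beta$ is bounded, $\beta(z)=0$, and so $\beta(nz)=0$ for all $n\ge 1$. Every point has the form $nz$ with $z$ small: for $y\in\mathbb{R}^m$ and large $n$, the point $y/n$ is small because $h$ is continuous and $h(o)=0$.

*Step 3: the function $g'$.* We have $1-c=w(r)=\alpha(r_1)+\beta(r_2)=0$. Therefore $\psi\langle s,y\rangle=f\langle s,y\rangle+\alpha(s)$, that is,

$$\psi\langle s,y\rangle=\frac{r_1g'(s)+R_2h(y)}{R},\qquad\text{where }\ g'=g+\frac{R}{r_1}\alpha .$$

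Taking $y=o$ shows that $g'\ge0$, and Step 1 shows that $g'=g$ on $[0,r_1]$.

If $(s_1,\dots,s_n)$ is a solution of $PI(r_1,1)$, then $(\langle s_1,o\rangle,\dots,\langle s_n,o\rangle,\langle 0,r_2\rangle)$ is a solution of $PI(r,m+1)$. The sums of $\psi$ and of $f$ over it are

$$\frac{r_1\sum_i g'(s_i)+R_2}{R}\qquad\text{and}\qquad\frac{r_1\sum_i g(s_i)+R_2}{R}.$$

The first sum is at least $1$, and it equals $1$ whenever the second does. So $g'$ is valid and $P(g')\supseteq P(g)$. Lemma 4 now gives $g'\le1$, so $g'$ satisfies (1). □

**Theorem 8** *Let $g$ be facet-defining for $PI(r_1,1)$ with $[g]_{r_1}$ nondecreasing, and let $h$ be a continuous minimal function for $PI(r_2,m)$. Then $g\Diamond h$ is facet-defining for $PI((r_1,r_2),m+1)$. If, in addition, $g$ is strongly facet-defining, then so is $g\Diamond h$.*

**Proof:** By Theorem 3, $g$ is minimal. It therefore satisfies (1), and $g\Diamond h$ is valid by Proposition 6. Let $\psi$ be valid with $P(\psi)\supseteq P(g\Diamond h)$, and write $\psi=g'\Diamond h$ as in Proposition 7. Since $g$ is facet-defining, $P(g')=P(g)$. Proposition 6, applied to $g$ and to $g'$, gives $P(\psi)=P(g\Diamond h)$. If $g$ is strongly facet-defining, then $g'=g$ and $\psi=g\Diamond h$. □

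We now recover the original statement. Dey and Richard call $E(\phi)$ *unique up to scaling* if every continuous $\phi'\ge0$ with $E(\phi')\supseteq E(\phi)$ is a multiple of $\phi$.

**Corollary 9 (Sequential-Merge Theorem, Dey and Richard, 2007a)** *Let $g$ and $h$ be facet-defining for $PI(r_1,1)$ and $PI(r_2,m)$. Suppose that both are continuous and piecewise linear, that $[g]_{r_1}$ and $[h]_{r_2}$ are nondecreasing, and that $E(g)$ and $E(h)$ are unique up to scaling. Then $g\Diamond h$ is facet-defining, and even strongly facet-defining, for $PI((r_1,r_2),m+1)$.*

**Proof:** The function $h$ is minimal by Theorem 3, so $g\Diamond h$ is facet-defining by Theorem 8. This is the theorem as originally stated.

For the strong form, it suffices to check that $g$ is strongly facet-defining. Let $g'$ be valid with $P(g')\supseteq P(g)$. By Lemma 4, $g'$ is symmetric and $E(g')\supseteq E(g)$. It is also subadditive, since $g'(u)+g'(v)\ge1-g'(r_1-u-v)=g'(u+v)$.

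Choose $\epsilon>0$ such that $g$ is linear on $[-\epsilon,0]$ and on $[0,\epsilon]$. For $|s|\le\epsilon/n$ we get $ng'(s)=g'(ns)\le1$, and hence

$$|g'(u+s)-g'(u)|\le\max\{g'(s),g'(-s)\}\le 1/n\qquad\text{for all }u.$$

So $g'$ is continuous, and is therefore a multiple of $g$. Evaluating at $r_1$ gives $g'=g$. □

Several ingredients above are not new. Property (1) and the splitting behind (3) correspond to Propositions 30 and 29 of Dey and Richard [2007a]. Step 1 is the classical fact that bounded solutions of Cauchy's equation are linear; see Aczél [1966]. The continuity argument used for the strong form of Corollary 9 is also standard; compare the proof of Theorem 1.2 in Köppe and Zhou [2019].

The simplification lies in Step 2. Dey and Richard use the pairs (4) with $\delta=0$ to transfer $E(h)$ to the support, and they use one pair with $\delta>0$, in their equation (9), to find the scaling constant. We use (4) for all $y$ and all small $z$. This removes the continuity theorem for $\psi$, the appeal to $E(h)$ and the computation in their equations (5)–(14).

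After their Theorem 32, Dey and Richard conjecture that $g\Diamond h$ can be facet-defining even if $h$ fails their facet and uniqueness hypotheses. The following example confirms this.

**Example 10** *For $0<\rho<1$, let $\xi_\rho$ be the Gomory mixed integer function, given on $[0,1]$ by $\xi_\rho(x)=\min\{x/\rho,\,(1-x)/(1-\rho)\}$. It is strongly facet-defining by the two-slope theorem of Gomory and Johnson [1972b, 2003], and $[\xi_\rho]_\rho$ is nondecreasing. Let $m=1$, $r_2=\frac14$ and*

$$h_1(y)=\xi_{1/4}(y),\qquad h_2(y)=\xi_{1/2}(2y),\qquad h=\tfrac12(h_1+h_2).$$

*These three functions are nonnegative, continuous, subadditive and symmetric, and they vanish at $0$. They are therefore minimal for $PI(\frac14,1)$, and $P(h)=P(h_1)\cap P(h_2)$.*

*On the solution $(\frac12,\frac12,\frac14)$, the function $h_2$ sums to $1$ while $h_1$ sums to $\frac73$. Hence $P(h_2)\supsetneq P(h)$, and $h$ is not facet-defining. Also, $E(h_2)\supseteq E(h)$ by Lemma 4 and $h_2$ is not a multiple of $h$, so $E(h)$ is not unique up to scaling. Nevertheless, Theorem 8 shows that $\xi_{r_1}\Diamond h$ is strongly facet-defining for $PI((r_1,\frac14),2)$ for every $0<r_1<1$.* □

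## 5 Conclusion

We proved the Sequential-Merge Theorem from one identity for the slack of $g\Diamond h$ and two uses of boundedness. When the outer function is facet-defining and nondecreasing in the lifting-space, every continuous minimal inner function yields a facet in one more dimension.

Continuity of $h$ enters only at the end of Step 2, to write each point as a multiple of a small point. It would be interesting to characterize the discontinuous inner functions for which Theorem 8 remains true. Another question is whether a similar argument shortens the separate analysis of projected sequential-merge inequalities in Dey and Richard [2007a, Section 5], which we have not treated.
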